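# When Informed Sampling Converges Linearly: Finite Rewiring Radii and Obstacles in Minimum-Length Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informed RRT\* is known to converge linearly in holonomic minimum-path-length planning when there are no obstacles and the rewiring radius is infinite. This paper analyzes it without those two assumptions, for a compact free space, an interior start, a single goal and a generic initial solution.

When the start–goal segment has positive clearance, convergence is almost surely linear for *every* constant radius and sublinear for the prescribed shrinking radius. For a constant radius $r$ below the start–goal distance $c_{\min}$, a Poisson path problem gives an upper bound on the convergence exponent, which a graph variant of the planner attains. Without obstacles and with $r/c_{\min}<1$ fixed, the exponent of Informed RRT\* itself is $\beta_m^{-n+o(n)}$ in dimension $n$, where $m=\lfloor c_{\min}/r\rfloor+1$ and $4\beta_m^2=(m-1)m^{m/(m-1)}$.

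When obstacles block the segment, the error of Informed RRT\* decays at best polynomially. The same is true of every planner whose new vertices are uniform samples of admissible informed sets, even with a perfect heuristic.

## I. Introduction

Anytime sampling-based planners, such as RRT\* [3], keep improving a solution as they draw more samples. Informed planners use the current solution to discard states that cannot lie on a better one. For path length, the Euclidean heuristic confines the remaining states to a prolate hyperspheroid, which Informed RRT\* samples directly [1], [2].

Gammell et al. [1, Theorem 20] show that the expected error ratio between iterations of Informed RRT\* lies asymptotically between $(n-1)/(n+1)$ and $1$. The lower value, which gives linear convergence, is shown to occur with an infinite rewiring radius and no obstacles. For other configurations the theorem does not decide whether convergence is linear.

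Their paper raises three questions. Its experiments suggest that convergence stays linear for a constant finite radius and that it becomes sublinear for a shrinking radius [1, Sec. VI-A]. Its discussion proposes that better admissible heuristics might give linear convergence among obstacles [1, Sec. VIII].

This paper proves both experimental conjectures. It answers the third question negatively for uniform sampling whenever the obstacles block the straight line. In all three cases a near-optimal path may need many vertices, drawn at different times from different sets, so a calculation for a single iteration no longer suffices.

Section II fixes the model and Section III reviews earlier work. Section IV relates informed sampling to a Poisson path problem. Sections V and VI give the rates for clear and blocked problems, and Section VII discusses what remains open. Longer proofs are in the appendices.

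### A. Statement of Contributions

Under the assumptions of Section II, this paper:

- Proves linear convergence of Informed RRT\* on clear problems for every constant radius, and finds the exact exponent of a graph variant for $r<c_{\min}$ (Theorem 9).
- Finds the exact exponential dependence on dimension for obstacle-free problems with fixed $r/c_{\min}<1$, with a threshold at $r=c_{\min}/2$ (Corollary 10).
- Proves that the shrinking radius of [1] gives sublinear convergence on clear problems (Theorem 11).
- Proves polynomial lower bounds on the error for blocked problems, both for unsteered uniform sampling of any admissible set and for Informed RRT\* with steering (Theorems 12 and 13).
- Finds the exact polynomial rates of Euclidean and perfect heuristics at a polyhedral corner, with an infinite radius (Theorem 14).

## II. Problems, Planners and Convergence Exponents

Let $n\ge2$ and $d=n-1$. The free space $X_{\rm free}\subset\mathbb R^n$ is compact, $x_{\rm start}$ lies in its interior, and there is one goal state, $x_{\rm goal}$. Edges are straight and cost is length. Lebesgue measure is $\lambda$ and the unit $n$-ball has measure $\zeta_n$.

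Lengths are measured in units of $c_{\min}=|x_{\rm goal}-x_{\rm start}|$. States are written $x=(t,y)\in\mathbb R\times\mathbb R^d$, with $x_{\rm start}=(0,0)$ and $x_{\rm goal}=(1,0)$.

Let $g(x)$ and $h(x)$ be the lengths of the shortest free paths from the start to $x$ and from $x$ to the goal. Put $f=g+h$ and let $c^*$ be the optimal cost. Following [1], the *omniscient set* of a solution of cost $c^*+\varepsilon$ is
$$\Omega(\varepsilon)=\{x\in X_{\rm free}: f(x)<c^*+\varepsilon\},$$
and an informed set is *admissible* if it contains the omniscient set.

The *$L^2$ informed set* at cost $c$ is the free part of the spheroid $\{\hat f<c\}$, where $\hat f(x)=|x-x_{\rm start}|+|x_{\rm goal}-x|$. The spheroid has measure
$$\kappa\,c\,(c^2-1)^{d/2},\qquad \kappa:=\zeta_n/2^n. \tag{1}$$

**Definition 1 (Clear and blocked problems).** A problem is *clear* if the start–goal segment lies in the interior of $X_{\rm free}$, and *obstacle-free* if $X_{\rm free}$ is also convex. It is *blocked* if $c^*>1$.

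In a clear problem, $\rho\in(0,1)$ is *safe* if the free states within $2\rho$ of the segment form a convex set. All small $\rho$ are safe, and every $\rho\in(0,1)$ is safe in an obstacle-free problem.

**Definition 2 (Informed RRT\* and its graph variant).** Informed RRT\* [1, Alg. 6] has a maximum edge length $\eta\in(0,\infty]$ and rewiring radii $r_i\le\eta$. An iteration has four steps.

1. Draw a uniform sample from the $L^2$ informed set and find its nearest vertex, $v$. The new state is the sample if that is within $\eta$ of $v$. Otherwise it is the *steered* state at distance $\eta$ from $v$ towards the sample. Discard it if its segment to $v$ is not free.
2. Give the new state the cheapest parent, over free edges, among $v$ and the vertices within $r_i$.
3. Make it the parent of each vertex within $r_i$ whose cost along the tree it lowers by a free edge.
4. Optionally prune leaves whose value of $\hat f$ exceeds the solution cost.

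The *graph variant* with radius $r<1$ samples in the same way. It adds every sample, joins it by free edges to all vertices within $r$, and reports a shortest path in the graph, in the manner of RRG [3] and RRT# [7].

Every planner in this paper starts from a finite tree that contains a suboptimal solution. This tree is *generic*, meaning that no vertex other than the start and goal lies on an optimal path. The goal is already a vertex, so goal biasing is not used.

**Definition 3 (Convergence exponents).** Let $c_i$ be the solution cost after $i$ iterations and let $\varepsilon_i=c_i-c^*$ be the error. The lower and upper exponents are
$$\Lambda_-=\liminf_{i\to\infty}\frac1i\log\frac1{\varepsilon_i},\qquad \Lambda_+=\limsup_{i\to\infty}\frac1i\log\frac1{\varepsilon_i}.$$
Convergence is (at least) *linear* if $\Lambda_->0$ and *sublinear* if $\Lambda_+=0$.

In the best case of [1], the ratio $\varepsilon_{i+1}/\varepsilon_i$ is asymptotically distributed as $U^{2/d}$, with $U$ uniform on $[0,1]$. Its mean is the constant $(n-1)/(n+1)$ of [1], and the corresponding exponent is $2/d$.

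## III. Prior Work on Convergence Rates

### A. Uniform Sampling

Karaman and Frazzoli [3] introduce RRT\*. Janson et al. [5] give a polynomial convergence bound for FMT\* and PRM\* without obstacles, and Dobson et al. [6] give finite-sample bounds on path quality.

Solovey et al. [4] observe that the analysis of RRT\* must respect the order in which samples arrive. They assign consecutive time windows to consecutive regions along a path. The ordered chains below use their idea.

Unlike those analyses, this paper treats a sampling set that shrinks in response to the solutions found.

### B. Informed Sampling

The linear rate in the best case is due to Gammell et al. [1], [2]. Later work extends informed sets to batches [8] and to Riemannian costs [9], [10]. Other work concentrates samples in local subsets [11]–[13]. Such samplers need not be uniform over the omniscient set, in which case Theorem 12 does not apply to them.

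Unlike those extensions, this paper keeps the sampling rule and determines its rate. To the author's knowledge, the three questions of [1] have remained open.

### C. Pure Adaptive Search

Pure adaptive search samples uniformly from the improving level set of an objective [14], [15]. Its analysis identifies the iterates with the records of an independent sequence. The best case of [1] is pure adaptive search for $\hat f$, and Lemma 4 is a continuous-time form of that identification.

Unlike pure adaptive search, a planner with a finite radius must combine several samples. This leads to a quadratic action over paths through Poisson points, related to models in first-passage percolation [16].

## IV. The Poisson Chain Model

Let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^n\times(0,\infty)$, whose last coordinate is called arrival time. Let $\Pi_s\subset\mathbb R^n$ be the set of points that have arrived by time $s$. The standard facts used about Poisson processes are in [17].

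Put $S_0=0$. Take sample $i+1$ to be the first point of $\Pi$ that arrives in the current informed set after time $S_i$, and call its arrival time $S_{i+1}$. Write $\varepsilon(s)$ for the error and $V(s)$ for the measure of the informed set at time $s$.

**Lemma 4 (The Poisson clock).** *This construction gives the planner its correct law. Almost surely $S_i\to\infty$ and*
$$\int_0^{S_i}V(s)\,ds=(1+o(1))\,i. \tag{2}$$

*Proof.* By the strong Markov property, given the past, the next sample is uniform on the informed set and $V(S_i)(S_{i+1}-S_i)$ is a unit exponential variable. The law of large numbers gives (2). Since $V$ is bounded, $S_i\to\infty$. ∎

**Definition 5 (Chains and chain constants).** An *$r$-chain* at time $s$ is a sequence $x_j=(t_j,y_j)$, $0\le j\le k$, from the start to the goal. It must have $k\ge2$, interior points in $\Pi_s$, and $0<t_j-t_{j-1}\le r$. It is *ordered* if its interior points arrive in the order in which it visits them. Its *energy* is
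$$\sum_{j=1}^k\frac{|y_j-y_{j-1}|^2}{t_j-t_{j-1}}.$$
Let $Q_r(s)$ and $Q_r^\uparrow(s)$ be the least energies of $r$-chains and of ordered $r$-chains. The *chain constants* are
$$A(r)=\kappa\,E\big[Q_r(1)^{d/2}\big],\qquad A^\uparrow(r)=\kappa\,E\big[Q^\uparrow_r(1)^{d/2}\big].$$

By the Cauchy–Schwarz inequality, a chain of energy at most $q$ lies in the ellipsoid
$$\{|y|^2\le q\,t(1-t)\},\quad\text{of measure }\kappa q^{d/2}. \tag{3}$$
The minima are therefore attained, and $\kappa Q_r(1)^{d/2}$ is at least a unit exponential variable. Thus $1\le A\le A^\uparrow$, with equality throughout at $r=1$.

The map
$$(t,y,u)\mapsto(t,e^{\tau/d}y,e^{-\tau}u) \tag{4}$$
preserves the law of $\Pi$ and the order of arrivals. Hence $s\,Q(s)^{d/2}$ has the same law for every $s$, where $Q$ is either $Q_r$ or $Q_r^\uparrow$.

**Lemma 6 (The size of the chain constants).** *Let $0<r<1$, $m=\lfloor1/r\rfloor+1$ and $\beta_m=\frac12\sqrt{(m-1)\,m^{m/(m-1)}}$. Then*
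$$\frac{(m-1)\beta_m^{d}}{33\,n}\le A(r)\le2\Big(\frac4r\Big)^{n},\qquad A^\uparrow(r)\le2\Big(\frac4r\Big)^{n+1}.$$
*For fixed $r$ and $n\to\infty$, both constants equal $\beta_m^{\,n}e^{o(n)}$. If $r>1/2$, both tend to $1$.*

*Proof.* See Appendix A. ∎

**Lemma 7 (The long-run behaviour of chain energies).** *The functions $A$ and $A^\uparrow$ are continuous on $(0,1]$. For each $r\in(0,1]$, almost surely as $s\to\infty$,*
$$\frac1{\log s}\int_1^s\kappa\,Q_r(u)^{d/2}du\to A(r),\qquad \frac{\log Q_r(s)}{\log s}\to-\frac2d.$$
*The same holds for $Q_r^\uparrow$ and $A^\uparrow$.*

*Proof.* See Appendix B-A. ∎

**Lemma 8 (Comparison of solutions with chains).** *In a clear problem the following hold almost surely.*

*(a) If Informed RRT\* has constant radius $r$, $\rho\le r$ is safe and $0<\rho'<\rho$, then $2\varepsilon(s)\le Q^\uparrow_{\rho'}(s)$ for all large $s$.*

*(b) If the graph variant has radius $r$ and $0<r'<r$, then $2\varepsilon(s)\le Q_{r'}(s)$ for all large $s$.*

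*(c) For either planner, if $\varepsilon_i\to0$ and $\limsup r_i<r'<1$, then $Q_{r'}(s)\le(2+o(1))\,\varepsilon(s)$.*

*Proof.* See Appendix B-B. ∎

## V. Rates of Convergence on Clear Problems

**Theorem 9 (Linear convergence with a constant rewiring radius).** *In a clear problem with constant radius $r>0$, the following hold almost surely.*

*(a) For every safe $\rho\le r$, Informed RRT\* satisfies*
$$\Lambda_-\ge\frac{2}{(n-1)A^\uparrow(\rho)}\ge\frac{(\rho/4)^{n+1}}{n-1}>0.$$

*(b) If $r<1$, Informed RRT\* satisfies*
$$\Lambda_+\le\frac2{(n-1)A(r)}.$$

*(c) If $r<1$, the graph variant attains this bound:*
$$\Lambda_-=\Lambda_+=\frac2{(n-1)A(r)}.$$

*Proof.* Lemmas 7 and 8(a,b) give $\varepsilon_i\to0$ for both planners. The spheroid is then eventually free, so (1) gives
$$V(s)=(1+o(1))\,\kappa\,(2\varepsilon(s))^{d/2}. \tag{5}$$

For (a), fix a rational $\rho'<\rho$. Combining (2) and (5) with Lemmas 7 and 8(a) gives
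$$i\le(A^\uparrow(\rho')+o(1))\log S_i,\qquad \log(1/\varepsilon_i)\ge(2/d-o(1))\log S_i.$$
Thus $\Lambda_-\ge2/(dA^\uparrow(\rho'))$. Let $\rho'\uparrow\rho$ and apply Lemma 6. The same argument with Lemma 8(b) gives the lower bound in (c).

For the upper bounds, fix a rational $r'\in(r,1)$. Lemma 8(c) gives the reverse inequalities,
$$i\ge(A(r')-o(1))\log S_i,\qquad \log(1/\varepsilon_i)\le(2/d+o(1))\log S_i. \tag{6}$$
Thus $\Lambda_+\le2/(dA(r'))$. Let $r'\downarrow r$. ∎

In an obstacle-free problem with $r<1$ one may take $\rho=r$. The two bounds then tend to $2/(n-1)$ as $r\uparrow1$, recovering the best case of [1]. They also agree on the exponential scale in high dimension.

**Corollary 10 (The finite-radius curse of dimensionality).** *Consider obstacle-free problems with a fixed constant radius $r<1$, and let $m=\lfloor1/r\rfloor+1$. Almost surely, both exponents of Informed RRT\* lie between deterministic bounds that, as $n\to\infty$, equal*
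$$\frac{2+o(1)}n\quad\text{if } r>\tfrac12,\qquad\qquad \beta_m^{-n}e^{o(n)}\ \text{ with }\beta_m>1\quad\text{if } r\le\tfrac12.$$

*Proof.* Apply Lemma 6 to Theorem 9(a,b) with $\rho=r$. Note that $\beta_2=1$ and $\beta_m>1$ for $m\ge3$. ∎

The notation $\beta_m^{-n+o(n)}$ in the abstract stands for $\beta_m^{-n}e^{o(n)}$, including when $\beta_m=1$. As an example, $r=0.4$ gives $\beta_3\approx1.61$. In the long run, each halving of the error then takes $\beta_3^{\,n}e^{o(n)}$ iterations, compared with order $n$ for an infinite radius.

**Theorem 11 (Sublinear convergence with a shrinking rewiring radius).** *In a clear problem, suppose that $r_i\to0$ whenever $\varepsilon_i\to0$. Then Informed RRT\* has $\Lambda_+=0$ almost surely.*

*Proof.* The claim is immediate if $\varepsilon_i\not\to0$. Otherwise (5) holds, and Lemma 8(c) gives (6) for every rational $r'\in(0,1)$. By Lemma 6, $A(r')\to\infty$ as $r'\to0$. ∎

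The radius prescribed in [1, Sec. V-C], with any fixed multiplier, is at most a constant times $(\lambda(\{\hat f<c_i\})\log N/N)^{1/n}$, where $N$ counts the vertices in the informed set. By (1), it satisfies the hypothesis of Theorem 11.

## VI. Rates of Convergence on Blocked Problems

A solution to a blocked problem must bend. The next result rests on showing that the states that can serve as a bend are a vanishing fraction of the omniscient set. It needs no regularity of the obstacles.

**Theorem 12 (The limit of admissible heuristics).** *In a blocked problem, let a planner draw each sample uniformly from a bounded admissible informed set, which may depend on the history. Suppose its solutions have nonincreasing cost and are free polygonal paths through samples and initial vertices. Then, almost surely,*
$$\varepsilon_i\ge i^{-10-o(1)}.$$

*Proof.* See Appendix C-A. ∎

This covers any connection rule, any pruning rule, and exact sampling of the omniscient set. Steered vertices are not samples, so they need a separate argument.

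**Theorem 13 (Sublinear convergence of Informed RRT\* on blocked problems).** *In a blocked problem, Informed RRT\* with any $\eta\in(0,\infty]$ and any rewiring radii almost surely has $\varepsilon_i\ge i^{-25}$ for all large $i$.*

*Proof.* See Appendix C-B. ∎

The powers 10 and 25 hold in every dimension and are not claimed to be sharp. Sharp powers can be found for a single corner. Let $H_k=\{x\in\mathbb R^n:x_k\ge0\}$ and
$$a=(-1,2,0,\dots,0)/\sqrt5,\qquad b=(-2,1,0,\dots,0)/\sqrt5.$$
Up to a similarity, the *corner problem* has $X_{\rm free}=[-3,3]^n\cap(H_1\cup H_2)$, start $-a$ and goal $b$. Write $T(\varepsilon)$ for the first iteration whose error is below $\varepsilon$.

**Theorem 14 (The value of a perfect heuristic at a corner).** *On the corner problem with $\eta=r=\infty$ and fixed $n$, Informed RRT\* has*
$$E[T(\varepsilon)]=\Theta\big(\varepsilon^{-(n+2)/2}\big).$$
*If it samples the omniscient set instead, then $E[T(\varepsilon)]=\Theta(\varepsilon^{-3/2})$.*

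*Proof.* See Appendix C-C. ∎

**Corollary 15 (When Informed RRT\* converges linearly).** *Let the problem be clear or blocked, and let the radius be a positive constant or shrink as prescribed in [1]. If the problem is clear and the radius is constant, convergence is almost surely linear. In the other three cases it is almost surely sublinear.*

*Proof.* Combine Theorems 9, 11 and 13. ∎

## VII. Discussion & Conclusion

Linear convergence of Informed RRT\* on clear problems does not need an infinite radius, but its mild dependence on dimension does need a large one. Without obstacles, the exponent becomes exponentially small in $n$ once the radius is at most half the start–goal distance.

On blocked problems, uniform sampling of an admissible set gives at best polynomial convergence. A better heuristic can still change the power substantially: at a corner, a perfect heuristic makes the power independent of dimension.

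Several questions are left open. For fixed $n$ and $r\to0$, the graph variant has an exponent of order $r^n$. For Informed RRT\*, this paper only places $\Lambda_\pm$ between orders $r^{n+1}$ and $r^n$, and it does not prove that $\Lambda_-=\Lambda_+$. Problems whose start–goal segment is free but touches an obstacle are not treated, nor is $k$-nearest rewiring on clear problems. All rates count iterations rather than computation time.

## Appendix A: Proof of Lemma 6

This appendix bounds the chain constants and finds their growth with dimension. Stirling's formula gives
$$\zeta_N\le\Big(\frac{2\pi e}N\Big)^{N/2},\qquad \frac1{2n}\le\kappa\Big(\frac{2d}{\pi e}\Big)^{d/2}\le\frac1n. \tag{7}$$

### A. Upper Bounds

Let $k=\lceil3/(2r)\rceil\le5/(2r)$. For $1\le j<k$, choose the point of smallest $|y|$ in the slab $|t-j/k|\le1/(4k)$ among those arriving in a window of length $w$. For $A$, use the window $(0,1]$. For $A^\uparrow$, use $((j-1)/k,j/k]$, which makes the chain ordered.

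The increments of $t$ lie in $[1/(2k),r]$, so the energy is at most $8k\sum_j|y_j|^2$. Each $\zeta_d|y_j|^dw/(2k)$ is a unit exponential variable. The Cauchy–Schwarz and Minkowski inequalities give
$$E\Big[\Big(\sum_j|y_j|^2\Big)^{d/2}\Big]\le k^{d/2}\big(E|y_1|^{2d}\big)^{1/2}=k^{d/2}\,\frac{2\sqrt2\,k}{w\,\zeta_d}.$$
The chain constant is therefore at most $(\zeta_n/\zeta_d)(\sqrt2k)^n/w\le2(4/r)^n/w$. Taking $w=1$ and $w=1/k$ gives the two bounds.

### B. Lower Bound

Almost surely every $r$-chain has $k\ge m$ edges. Fix increments $\Delta_1,\dots,\Delta_k$ of $t$, with sum $1$. In each transverse coordinate, the energy is a quadratic form of determinant $1/\prod_j\Delta_j$. The transverse positions of energy at most $q$ therefore have measure
$$\zeta_{d(k-1)}\,q^{d(k-1)/2}\Big(\prod_j\Delta_j\Big)^{d/2}.$$

The product is at most $k^{-k}$, and the positions $t_1<\dots<t_{k-1}$ have measure at most $1/(k-1)!\le(e/(k-1))^{k-1}$. By the Mecke formula and (7), the expected number of $k$-edge chains at time $1$ with energy at most $q$ is at most
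$$\left[\frac e{k-1}\Big(\frac{\pi e\,q}{2d\,\beta_k^2}\Big)^{d/2}\right]^{k-1}.$$

Choose $q$ so that the bracket equals $1/4$ at $k=m$. Since $\beta_k$ increases with $k$, the sum over $k\ge m$ is at most $1/3$. Using (7) again,
$$A(r)\ge\frac23\,\kappa q^{d/2}\ge\frac23\cdot\frac{\beta_m^d}{2n}\cdot\frac{m-1}{4e}\ge\frac{(m-1)\beta_m^d}{33\,n}.$$

### C. High Dimension

Since $A\le A^\uparrow$, it remains to bound $A^\uparrow$ from above. This is done with a weighted second moment.

Fix $\delta\in(0,1)$. Since $1/m<r$, there is $\nu>0$ with
$$\frac1m+2\nu\le r,\qquad \frac1m-2\nu\ge\frac1{(1+\delta)m}.$$
For $1\le j<m$, let $P_j$ be the set of transverse coordinates of the points with $|t-j/m|\le\nu$ that arrive in $((j-1)/m,j/m]$. These are independent Poisson processes on $\mathbb R^d$. Their intensity, $\alpha=2\nu/m$, does not depend on $n$. Any choice of $y_j\in P_j$ gives an ordered $r$-chain of energy at most $(1+\delta)m\sum_j|y_j-y_{j-1}|^2$, where $y_0=y_m=0$.

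Define $\sigma^2$ by $2\pi\sigma^2e^{1-\delta}=m^{m/(m-1)}$. Let $\phi$ be the joint density, at times $1/m,\dots,(m-1)/m$, of a $d$-dimensional Brownian bridge with variance parameter $\sigma^2$.

A nonempty $J\subseteq\{1,\dots,m-1\}$ with $l$ elements cuts $[0,1]$, at the points $j/m$ for $j\in J$, into $l+1$ intervals. The product of their lengths satisfies $\pi_J\ge m^{-l}(1-l/m)$. The marginal density of $y_J$ is
$$\phi_J=\big((2\pi\sigma^2)^l\pi_J\big)^{-d/2}e^{-\chi_J/2},$$
where the quadratic form $\chi_J$ is chi-squared with $dl$ degrees of freedom under $\phi$.

Let $G$ be the set on which $|\chi_J/(d|J|)-1|\le\delta$ for every nonempty $J$. The law of large numbers gives $\int_G\phi\to1$ as $n\to\infty$. On $G$,
$$\phi_J\le\big(m^{l/(m-1)}(1-l/m)\big)^{-d/2}\le1. \tag{8}$$
The last step holds because $\frac l{m-1}\log m+\log(1-l/m)$ is concave in $l$ and vanishes at $l=0$ and $l=m-1$.

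Let $W$ be the sum of $\phi\mathbf 1_G$ over $P_1\times\dots\times P_{m-1}$, so that $E[W]=\alpha^{m-1}\int_G\phi$. Grouping pairs of tuples by the set $J$ of positions where they agree gives
$$E[W^2]=\sum_J\alpha^{2(m-1)-|J|}\int\Big(\int\phi\mathbf 1_G\,dy_{J^c}\Big)^2dy_J\le(\alpha^2+\alpha)^{m-1}.$$
Indeed, the inner integral is at most $\phi_J$, and by (8) it is also at most $1$, so each outer integral is at most $1$. Therefore $P(W>0)\ge E[W]^2/E[W^2]\ge p$ for large $n$, with $p>0$ independent of $n$.

If $W>0$, then
$$Q_r^\uparrow(1)\le q:=(1+\delta)^2\sigma^2d(m-1)=(1+\delta)^2e^\delta\beta_m^2\,\frac{2d}{\pi e}.$$
Disjoint unit time windows are independent. By the scaling (4), for each integer $N\ge1$,
$$P\big(Q_r^\uparrow(1)^{d/2}>Nq^{d/2}\big)=P\big(Q_r^\uparrow(N)>q\big)\le(1-p)^N.$$
Hence
$$A^\uparrow(r)\le\frac{\kappa q^{d/2}}p\le\frac{\big((1+\delta)^2e^\delta\big)^{d/2}\beta_m^d}{np}.$$
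Letting $n\to\infty$ and then $\delta\to0$ gives the claimed growth.

If $r>1/2$, use chains with one interior point, at $t\in[1-r,r]$. Such points fill a fraction $p_n$ of the ellipsoid (3), where $p_n$ is the fraction of the unit $n$-ball with $|x_1|\le2r-1$. Thus $A^\uparrow(r)\le1/p_n\to1$. ∎

## Appendix B: Proofs of Lemmas 7 and 8

This appendix finds the long-run behaviour of chain energies and compares them with the planner's error.

### A. Proof of Lemma 7

Let $Q$ denote either energy. For $r'$ near $r$, a minimizing $r'$-chain at time $1$ lies in the ellipsoid (3) with $q=Q_{r/2}(1)$. This ellipsoid contains finitely many points, and almost surely no chain through them has an increment of $t$ exactly equal to $r$. So $Q_{r'}(1)$ is constant for $r'$ near $r$. Dominated convergence and Lemma 6 give continuity.

The flow (4) is mixing. Every event can be approximated by one that depends on a compact subset of $\mathbb R^n\times(0,\infty)$, and the flow eventually moves any such set away from any other.

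The process $Z(\tau)=\kappa e^\tau Q(e^\tau)^{d/2}$ is the integrable variable $\kappa Q(1)^{d/2}$ evaluated along this flow. Birkhoff's ergodic theorem, with the substitution $u=e^\tau$, gives the first limit.

The variable $Z(0)$ is integrable and is at least a unit exponential variable, so $E|\log Z(0)|<\infty$. By the Borel–Cantelli lemma, $\log Z(j)=o(j)$ along the integers. Monotonicity of $Q$ gives the second limit. ∎

### B. Proof of Lemma 8

*Parts (a) and (b).* Take a minimizing ordered $\rho'$-chain at time $s$. Its energy $q$ tends to $0$ by Lemma 7. An edge has length at most $\Delta t+|\Delta y|^2/(2\Delta t)$, so the chain has length $L\le1+q/2$. For large $s$ its edges are shorter than $\rho$. By (3), it is then also free and within $\rho$ of the segment.

Suppose the solution cost at time $s$ exceeds $L$. Every point $x_j$ of the chain has $\hat f(x_j)\le L$. Each interior point was therefore sampled when it arrived, and cannot be pruned by time $s$.

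Assume inductively that $x_{j-1}$ is a vertex when $x_j$ arrives. The vertex nearest to $x_j$ is then within $\rho\le\eta$, so there is no steering. That vertex is within $2\rho$ of the segment, so its edge to $x_j$ is free because $\rho$ is safe. Thus $x_j$ is inserted, with $x_{j-1}$ as a candidate parent.

Tree costs never increase, and the last interior point is offered to the goal as a parent. The solution cost is therefore at most $L$, which is a contradiction. This proves (a).

In the graph variant, every sampled point of an $r'$-chain is inserted and joined to its neighbours, whatever the order of arrival. The same argument proves (b).

*Part (c).* Almost surely no vertex other than the start and goal lies on the segment. This is assumed for initial vertices and is clear for samples. A steered vertex lies on a sphere that meets the segment in at most two points, and reaching either requires a sample on a fixed ray.

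Each other vertex therefore has $\hat f>1$, and is absent from the solution once $\varepsilon_i$ is small enough. There is no start–goal edge. It follows that the creation times of all solution edges tend to infinity.

Let $\ell_i$ be the length of the longest solution edge and let $\ell=\limsup\ell_i$. For Informed RRT\*, $\ell\le\min\{\eta,c_0\}$. The solution takes every value $t\in[0,1]$ and the spheroid shrinks to the segment. Every sample is therefore within $\ell_i/2+o(1)$ of a vertex, which has two consequences:

- Steering eventually stops.
- New edges have length at most $\max\{r_i,\ell_i/2+o(1)\}$. Hence $\ell\le\max\{\limsup r_i,\ell/2\}$, and so $\ell\le\limsup r_i$.

Both conclusions are immediate for the graph variant. There is thus a $\delta>0$ such that, for all large $s$, the solution has its interior vertices in $\Pi_s$ and edges no longer than $r'-2\delta$.

Extract a chain from this solution as follows. From the current point, with first coordinate $t$, find the first later vertex whose first coordinate is at least $t+\delta$. Move to it if that coordinate is at most $1-\delta$, and otherwise move to the goal. Every increment of $t$ lies in $[\delta,r']$. Since $r'<1$, the result has an interior point and is an $r'$-chain.

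The chain is no longer than the solution. If its edges have lengths $\Delta t_j+e_j$, then $\sum_je_j\le\varepsilon(s)$, and its energy is
$$\sum_je_j\Big(2+\frac{e_j}{\Delta t_j}\Big)\le\Big(2+\frac{\varepsilon(s)}\delta\Big)\varepsilon(s).\qquad∎$$

## Appendix C: Proofs of Theorems 12–14

This appendix proves the results for blocked problems. The constant $C$ may depend on the problem, the initial tree and $\eta$, and may change between lines.

An optimal path is straight near the interior point $x_{\rm start}$. Fix a point $x'$ on it close to the start. For small $\varepsilon$, the open spheroid with foci $x_{\rm start}$ and $x'$ and major diameter $|x'-x_{\rm start}|+\varepsilon$ is free and lies in $\Omega(\varepsilon)$. Hence
$$\lambda(\Omega(\varepsilon))\ge\varepsilon^{d/2}/C. \tag{9}$$

### A. Proof of Theorem 12

Take $\varepsilon$ so small that $\Omega=\Omega(\varepsilon)$ contains no initial vertex except the start and goal. The main claim is that, for every integer $N\ge1$,
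$$P(T(\varepsilon)\le N)\le CN^5\sqrt\varepsilon. \tag{10}$$

Up to and including iteration $T(\varepsilon)$, every sampled set contains $\Omega$. The samples that land in $\Omega$ can therefore be drawn in turn from an independent uniform sequence $\xi_1,\xi_2,\dots$ on $\Omega$. If $T(\varepsilon)\le N$, there is a free path of length below $c^*+\varepsilon$ whose interior vertices are distinct members of $\xi_1,\dots,\xi_N$.

Let $\Theta$ be the sum of the turning angles of this path. If $\Theta<\pi/2$, projecting onto the direction of its first edge gives $1\ge c^*\cos\Theta$. So in all cases $\Theta\ge\theta_*:=\arccos(1/c^*)>0$. Some interior vertex $x$, with predecessor $u$ and successor $v$, therefore has a turning angle $\theta$ with
$$1-\cos\theta\ge\gamma:=\frac{2\theta_*^2}{\pi^2N^2}.$$

*Short incoming edges.* By (9), the probability that some $\xi_j$ is within $\sqrt\varepsilon$ of the start or of another $\xi_k$ is at most
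$$N^2\zeta_n\varepsilon^{n/2}/\lambda(\Omega)\le CN^2\sqrt\varepsilon.$$

*Long incoming edges.* Fix $u$ and $v$ and put
$$F(x)=g(u)+|x-u|+|v-x|+h(v).$$
Let $B$ be the set of $x$ such that $[u,x]$ and $[x,v]$ are free, $F(x)<c^*+\varepsilon$, $|x-u|\ge\sqrt\varepsilon$ and $1-\cos\theta\ge\gamma$. On $B$, $F$ is the length of a free start–goal path, so $F\ge c^*$.

Consider a ray $x=u+\rho e$ that meets $B$. Along it, $F$ is nondecreasing with derivative $1-\cos\theta$. The radii belonging to $B$ therefore have total length at most $\varepsilon/\gamma$.

Let $R\ge\sqrt\varepsilon$ be the supremum of these radii. For each $x\in B$, the whole segment $[u,x]$ lies on a path of length $F(x)$, and hence in $\Omega$. So $\Omega$ contains every radius below $R$. Consequently,
$$\int\mathbf 1_B(u+\rho e)\rho^{n-1}d\rho\le\frac{\varepsilon R^{n-1}}\gamma\le\frac{n\sqrt\varepsilon}\gamma\int\mathbf 1_\Omega(u+\rho e)\rho^{n-1}d\rho.$$
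Integrating over directions gives $\lambda(B)/\lambda(\Omega)\le n\sqrt\varepsilon/\gamma$.

There are at most $N^3$ choices of $(u,x,v)$, and in each of them $x$ is uniform on $\Omega$ and independent of $(u,v)$. A union bound proves (10).

Now fix $0<\alpha<1/10$. By (10) and the Borel–Cantelli lemma, $T(2^{-j})>2^{\alpha j}$ for all large $j$. Given $i$, take the least $j$ with $2^{\alpha j}\ge i$. This yields $\varepsilon_i\ge\frac12i^{-1/\alpha}$ for all large $i$. Let $\alpha\uparrow1/10$. ∎

### B. Proof of Theorem 13

Since $c^*>1$, every $L^2$ informed set contains a fixed ball about the start. The samples therefore have uniformly bounded density on a bounded set. Let $\mathcal H$ be surface measure on the unit sphere. Given the past, the probability that the new vertex lies in a Borel set $B\subseteq X_{\rm free}$ is at most
$$C\lambda(B)+C\sum_{w}\mathcal H\{e:w+\eta e\in B\}. \tag{11}$$
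At iteration $i$ the sum runs over the $O(i)$ existing vertices. It is absent if $\eta=\infty$.

*Separation.* By (11), the new vertex is within $i^{-4}$ of an existing vertex with probability $O(i^{-2})$, and coincides with one with probability zero. Almost surely, for all large $i$, the vertices present before iteration $i$ are therefore pairwise at least $i^{-4}$ apart.

*Spheroidal shells.* Fix distinct vertices $u$ and $v$. Let $B$ be the set of free $x$ for which $|x-u|+|x-v|$ lies in a given interval $[2\alpha,2\alpha+\varepsilon)$, where $\varepsilon\le1$. Put $z=x-(u+v)/2$ and $k=(v-u)/2$. The equation of a spheroid shows that, on $B$,
$$\big|\alpha^2|z|^2-(k\cdot z)^2-\alpha^2(\alpha^2-|k|^2)\big|\le C\varepsilon.$$

Restrict the polynomial on the left to a circle $x=w+\rho(\cos\psi\,k/|k|+\sin\psi\,e')$, where $e'\perp k$ is a unit vector. It becomes a trigonometric polynomial of degree two with top term $-\frac12\rho^2|k|^2\cos2\psi$. Its modulus is therefore $\frac14\rho^2|k|^2\prod_{j=1}^4|e^{\mathrm i\psi}-z_j|$ for some complex numbers $z_j$.

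On $B$, one of these four factors is at most $C(\varepsilon/(\rho^2|k|^2))^{1/4}$. Surface measure has the form $\sin^{n-2}\psi\,d\psi\,de'$, so
$$\mathcal H\{e:w+\rho e\in B\}\le C\Big(\frac{\varepsilon}{\rho^2|u-v|^2}\Big)^{1/4}.$$
Integrating against $\rho^{n-1}d\rho$ also bounds $\lambda(B)$. Thus (11) is at most $C\,i\,(\varepsilon/|u-v|^2)^{1/4}$.

*Improvements.* An improved solution follows old edges to a vertex $u$, passes through the new vertex $x$ to a vertex $v\ne u$, and follows old edges to the goal. Its cost is $|x-u|+|x-v|$ plus a number determined by $u$, $v$ and the old tree. An error below $\varepsilon$ therefore requires $x$ to lie in one of $O(i^2)$ shells. Letting $\varepsilon\to0$ shows that the error is almost surely never zero.

Given separation, the probability that iteration $i$ makes an improvement with error below $i^{-25}$ is at most
$$Ci^3\,(i^{-25}\,i^{8})^{1/4}=Ci^{-5/4}.$$
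This is summable, so only finitely many such improvements occur. Since the error is positive and changes only at improvements, $\varepsilon_i\ge i^{-25}$ for all large $i$. ∎

### C. Proof of Theorem 14

Write $x=(p,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and let $K(\varepsilon)=\{|p|\le\varepsilon,\ |z|^2\le\varepsilon\}$. This set has measure $\Theta(\varepsilon^{(n+2)/2})$. For $x\in H_1\cap H_2$ one has $(a-b)\cdot x\ge|p|/\sqrt5$, and the triangle inequality gives
$$\sqrt{(2+|p|/\sqrt5)^2+4|z|^2}\le|x+a|+|b-x|\le2+2|p|+|z|^2. \tag{12}$$

Every free start–goal path meets $H_1\cap H_2$. So $c^*=2$, attained through the origin, and a path of error below $\varepsilon$ contains a point $q\in H_1\cap H_2\cap K(C\varepsilon)$.

The parts of such a path before and after $q$ are each less than $\varepsilon$ longer than their chords. They therefore stay within $C\sqrt\varepsilon$ of the optimal path. Together with (9), this gives $\lambda(\Omega(\varepsilon))=\Theta(\varepsilon^{d/2})$. The $L^2$ informed set has measure $\Theta(1)$, because $|a+b|<2$.

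*Lower bounds.* Let $[u,v]$ be the solution edge containing $q$, with unit direction $e$. The solution has length at least
$$(1+a\cdot u)+|v-u|+(1-b\cdot v)=2+(a-b)\cdot q+|q-u|(1-a\cdot e)+|v-q|(1-b\cdot e).$$
Every term on the right is nonnegative, and $(1-a\cdot e)+(1-b\cdot e)\ge2-|a+b|>0$. So $u$ or $v$ is within $C\varepsilon$ of $q$, and hence lies in $K(C\varepsilon)$.

For small $\varepsilon$ that vertex is a sample, since the initial tree is generic. Until $T(\varepsilon)$, each sample lands in $K(C\varepsilon)$ with conditional probability $O(\varepsilon^{(n+2)/2})$ for the $L^2$ set and $O(\varepsilon^{3/2})$ for the omniscient set. This proves both lower bounds.

*Upper bounds.* A sample in $H_1\cap H_2$ has a free segment to every free state. It is therefore inserted, is offered the start as a parent, and is offered as a parent to the goal. By (12), a sample in $H_1\cap H_2\cap K(\varepsilon/4)$ brings the error below $\varepsilon$.

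While the error is in $[\varepsilon,2\varepsilon)$, this region lies in the sampled set. The expected number of iterations spent in that range is therefore $O(\varepsilon^{-(n+2)/2})$ for the $L^2$ set and $O(\varepsilon^{-3/2})$ for the omniscient set. Summing over dyadic ranges proves both upper bounds. ∎
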